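# Integral Connected Domatic Packings in Node-capacitated Minor-free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral connected domatic packing in a graph with integer node capacities is a list of connected dominating sets that uses no node more often than its capacity. In a connected, non-complete graph, the size of such a packing is at most the minimum capacity $k$ of a node separator. Ene, Korula and Vakilian showed that graphs excluding a fixed minor have *fractional* packings of size $\Omega(k)$. We obtain integral packings, with an optimal order of dependence on the excluded clique. Our results are the following.

- $K_h$-minor-free graphs have integral packings of size $\lfloor k/(h+O(\ln^{16}h))\rfloor$. For fixed $h$, these can be found in expected polynomial time.
- This bound is optimal up to a factor $4+o(1)$ as $h\to\infty$, even for fractional packings. The separator capacity that guarantees an integral packing of size two is $(1+o(1))h$.
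- A subgraph-closed family has integral packings of size $\lfloor\Omega(k)\rfloor$ for all integer capacities if and only if it excludes a topological minor. This is an existence result only.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple, connected, non-complete graph with $n$ nodes and non-negative integer capacities $\mathrm{cap}(v)$. A *connected dominating set* (CDS) is a set of nodes that induces a connected subgraph and contains a neighbor of every other node. An *integral packing* of size $t$ is a list of $t$ such sets, repetitions allowed, in which each node $v$ occurs at most $\mathrm{cap}(v)$ times. A *fractional packing* allows non-negative real multiplicities. A *node separator* is a set whose deletion leaves at least two components. Every CDS meets every node separator, so no packing is larger than the minimum capacity $k$ of a node separator.

Packings describe how to rotate the backbone of a wireless network whose nodes have limited batteries. If the backbone can change only between time slots, the packing must be integral. With unit capacities, integral packing is the connected domatic partition problem.

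Ene, Korula and Vakilian [EKV] proved that graphs in a proper minor-closed family have fractional packings of size $\Omega(k)$. They decompose a scaled LP solution into a convex combination of connected dominating sets, which gives no control over the denominators of the multiplicities. Their analysis also loses a factor proportional to the edge density of the family. For $K_h$-minor-free graphs this density is $\Theta(h\sqrt{\ln h})$ [Ko, Th]. We strengthen their theorem in both respects.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $h\ge3$ and $t\ge1$ be integers. If $G$ is $K_h$-minor-free and every node separator has capacity at least*
$$(h-2)(t-1)+C\,t\ln^{16}h,$$
*then $G$ has an integral packing of size $t$. For fixed $h$, a randomized algorithm finds the sets and their multiplicities in expected polynomial time, with capacities given in binary.*

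Scaling the capacities gives a fractional packing of size $(1-o(1))k/h$ as $h\to\infty$. The constant $C$ is large, so for planar graphs the gain over [EKV] is integrality alone. The next theorem shows that little room for improvement remains when $h$ is large.

**Theorem 1.2.**

*(a) For all integers $h\ge3$ and $c\ge1$, some capacitated $K_h$-minor-free graph has $k=c\lfloor h/2\rfloor$ and no fractional packing larger than $4k/(h+1)$.*

*(b) For every $h\ge6$, some capacitated $K_h$-minor-free graph has $k=h-4$ and no integral packing of size two.*

With a polynomial loss in $h$, and without the algorithm, our method extends to the largest possible subgraph-closed families.

**Theorem 1.3.**

*(a) There is an absolute constant $C'$ such that, for $h\ge3$, if $G$ contains no subdivision of $K_h$ and $k\ge h^{C'}t$, then $G$ has an integral packing of size $t$.*

*(b) If a subgraph-closed family contains a subdivision of every complete graph, then it has capacitated members with arbitrarily large $k$ and no integral packing of size two.*

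**Other related work:** Censor-Hillel, Ghaffari and Kuhn [CGK] related CDS packings to vertex connectivity. Censor-Hillel et al. [CGGHK] found $\Omega(k/\ln^2n)$ disjoint connected dominating sets in every $k$-connected graph. Replacing nodes by cliques extends this to capacitated graphs, but destroys minor-freeness and leaves a loss that grows with $n$. Draganić and Krivelevich [DK] obtained asymptotically optimal packings in pseudorandom graphs.

The closest integral results for sparse graphs concern element-disjoint Steiner trees. Aazami, Cheriyan and Jampani [ACJ] proved a linear bound in minor-free graphs, and Chekuri and Korula [CK] proved one for Steiner forests in graphs of bounded genus. In those problems all trees share the terminals, and every other node has capacity one.

Our merging procedure in Section 3 follows the contract-and-repeat strategy of [CK]. Section 4 combines discrepancy rounding with the local lemma, two tools that Bollobás et al. [BPRS] used for cover decomposition. The local lemma was applied to domatic partitions by Feige et al. [FHKS].

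## 2 Algorithm for integral connected domatic packings

In this section we derive Theorem 1.1 from two lemmas, whose proofs occupy Sections 3 and 4.

As in [EKV] and [CGK], we choose dominating sets and then connect them. The difficulty is that the dominating sets may exhaust the capacity of a separator. We therefore make two passes. The first pass builds auxiliary connected dominating sets and, disjointly from them, $t$ further dominating sets. The second pass takes the auxiliary sets apart and uses their capacity to connect those $t$ sets.

For a node or a set of nodes $A$, let $\Gamma(A)$ be its set of neighbors outside $A$, and let $\Gamma^+(A)$ be $\Gamma(A)$ together with $A$. Fix an integer $d\ge h$, with $d=O(h\sqrt{\ln h})$, such that $K_h$-minor-free graphs have at most $d$ edges per node [Ko, Th]. Put $D_0=32d^2$.

In Sections 2–4, $k$ denotes a lower bound on the separator capacities, of the form
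$$k=(h-2)(t-1)+\kappa.$$
The integer $\kappa\ge t$ is chosen at the end of this section. Note that $k\le h\kappa$. Every set $\Gamma^+(v)$ contains a separator, since either $\Gamma(v)$ is one or $\Gamma^+(v)=V$. Hence
$$\mathrm{cap}(A)<k\quad\Longrightarrow\quad V-A\text{ is a CDS}.\tag{1}$$

Call a node *heavy* if its capacity is at least $t$, and *light* otherwise. Let $W$ be the set of heavy nodes. Each light node $v$ owns $\mathrm{cap}(v)$ *tokens*. For a set $X$ of tokens, let $V(X)$ consist of $W$ and the owners of the tokens in $X$. It suffices to find $t$ disjoint token sets $X$ for which $V(X)$ is a CDS.

The term $(h-2)(t-1)$ comes from the following lemma, proved in Section 3.

**Lemma 2.1.** *Let $\mathcal A$ be a family of $p$ disjoint connected node sets, and let $\Delta\ge D_0$ be an integer. Call a node $v$ big if $\Gamma^+(v)$ meets more than $\Delta$ members of $\mathcal A$. Then all but at most $D_0p/(2\Delta)$ members $A$ have at most $h-2$ big nodes in $\Gamma^+(A)$.*

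Call a node $v$ *exposed* if $\Gamma^+(v)$ contains no heavy node.

**Corollary 2.2.** *Each exposed node $v$ can be given a pool $P(v)$ of $\kappa$ tokens owned by nodes of $\Gamma^+(v)$, so that each node contributes to at most $D_0$ pools.*

**Proof:** Apply Lemma 2.1 with $\Delta=D_0$ to the exposed nodes that have no pool yet, viewed as singletons. One of them, say $v$, has at most $h-2$ big nodes in $\Gamma^+(v)$. The other nodes of $\Gamma^+(v)$ own at least $k-(h-2)(t-1)=\kappa$ tokens. Choose $P(v)$ among these tokens, and repeat.

When a node $u$ first contributes to a pool, it is not big. So at most $D_0$ nodes of $\Gamma^+(u)$ are waiting for pools at that time, and $u$ can contribute only to their pools. ∎

A token set $X$ is *covering* if it meets every pool. For such a set write $T=V(X)$, and fix a spanning subgraph $\Phi_X$ of $G$ consisting of:

- the edges of $G[W]$;
- an edge from each light, non-exposed node to a heavy neighbor;
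- an edge from each exposed node $v\notin T$ to the owner of a token in $X\cap P(v)$.

The components of $\Phi_X$ are called *cells*. Every node outside $T$ has degree one in $\Phi_X$, and its neighbor lies in $T$. Light nodes have degree at most $D_0+1$. Every cell contains a heavy node or an exposed node of $T$.

We connect the cells using stars. A *star* is a node set $S$ with a center $c\in S$ such that $S\subseteq\Gamma^+(c)$. For each $u\in S-T$, the star *carries* one token of $u$. A *$(K,D)$-system* for $X$ is a list of stars with the following two properties.

- **(S1)** Each token is carried by at most four stars, and each light node lies in at most $DK$ stars.
- **(S2)** Let $\Delta\ge D$ be an integer, and partition $V$ into $p\ge2$ connected parts, each a union of cells. Then all but at most $Dp/(2\Delta)$ parts are met by at least $K$ stars that each meet between $2$ and $\Delta$ parts.

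The next two lemmas supply the systems for the two passes.

**Lemma 2.3.** *Every covering set $X$ has a $(\kappa,D_0)$-system.*

**Proof:** If there is only one cell, the empty list suffices. Otherwise, form an auxiliary graph whose non-terminals are the tokens. Two tokens are adjacent if their owners are equal or adjacent. Add a terminal for each component of $G[W]$, adjacent to all tokens of the neighbors of that component. Add a terminal for each exposed node $v\in T$, adjacent to exactly $k$ tokens owned by nodes of $\Gamma^+(v)$.

Deleting fewer than $k$ tokens leaves this graph connected. To see this, apply (1) to the set of light nodes with no surviving token. It shows that the surviving tokens and the terminals of the first kind induce a connected graph. Each terminal of the second kind keeps a neighbor.

We use the reduction theorem of Hind and Oellermann [HO] (see also [CK, Theorem 1.3]). Suppose that the terminals of a graph are pairwise non-adjacent, and that no set of fewer than $k$ non-terminals separates two of them. The theorem says that every edge between non-terminals can be either deleted or contracted so that this property is preserved.

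Applying it repeatedly partitions the tokens into connected sets, which we call *blocks*. For every split of the terminals into two non-empty sides, at least $k$ blocks are adjacent to both sides, because these blocks separate the sides in the reduced graph.

Take a rooted spanning tree of each block, and attach each adjacent terminal to it as a leaf. Map this tree into $G$ as follows. A token goes to its owner, and an exposed terminal goes to itself. A component of $G[W]$ goes to one of its nodes adjacent to the owner of its parent. Adjacent tree nodes then have equal or adjacent images.

For each token $x$, the images of $x$ and its children form a star centered at the owner of $x$. Every node of this star outside $T$ is the image of one of these tokens, and the star carries one such token for it.

Each token is carried by at most two stars. Each light node lies in at most $2(t-1)+k\le3h\kappa\le D_0\kappa$ stars. This proves (S1).

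For (S2), let $A$ be a part. Each terminal lies inside $A$ or outside it, and both cases occur. So at least $k$ block trees have images meeting both $A$ and $V-A$, and each of them supplies a star that meets both. If such a star meets more than $\Delta$ parts, its center is a big node in $\Gamma^+(A)$. Each node is the center of at most $t-1$ stars. By Lemma 2.1, all but at most $D_0p/(2\Delta)$ parts therefore have at least $k-(h-2)(t-1)=\kappa$ suitable stars. ∎

A spanning tree of $G$ *certifies* a token set $U$ if every node outside $V(U)$ is a leaf whose neighbor lies in $V(U)$. In that case $V(U)$ is a CDS.

**Lemma 2.4.** *Let $U_1,\dots,U_s$ be token sets, with each token in at most two of them. Suppose that each $U_j$ is certified by a tree $J_j$ in which light nodes have degree less than $D$, where $D\ge2$. Then every covering set $X$ has an $(s,D)$-system that carries only tokens of $\bigcup_jU_j$.*

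**Proof:** Delete from $J_j$ the nodes outside $V(U_j)\cup T$, and root the remaining tree. For each light node $v$ of this tree, form a star from $v$, its children, and its parent if the parent is heavy. For its nodes outside $T$, the star carries tokens of $U_j$. A light node lies in at most two stars for each $j$, which gives (S1).

Every star has at most $D$ nodes. Let $A$ be a part as in (S2). Both $A$ and $V-A$ meet $T$, so each of the $s$ trees has an edge leaving $A$. This edge has a light end, since $\Phi_X$ contains $G[W]$, and so it lies in a star. Thus (S2) holds with no exceptional parts. ∎

The main work is to select stars from several systems without using any token for two of them. Define
$$M(D)=2^{14}h^3D^2,\qquad \rho(M)=\bigl(1000\lceil\log_2M\rceil\bigr)^8.$$

**Lemma 2.5.** *Let $D\ge D_0$ and $a,b\ge0$ be integers with $a+b\ge1$, and put $M=M(D)$ and $\rho=\rho(M)$. Let $K\ge4(a+b)\rho$ be a multiple of four. Suppose that covering sets $X_1,\dots,X_a$ are given, each with a $(K,D)$-system. If $b>0$, suppose also that some tokens are designated, at least $K/4$ in each pool. Then there are pairwise disjoint token sets $Y_1,\dots,Y_a,Z_1,\dots,Z_b$ such that:*

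1. *$Y_i$ consists of tokens carried by the $i$th system, and $X_i\cup Y_i$ is certified by a tree in which light nodes have degree less than $M^3\rho^2$;*
2. *each $Z_j$ is a covering set of designated tokens.*

We use the local lemma in the following form. Suppose that bad events are determined by independent variables, that each has probability at most $q$, and that each shares variables with at most $N$ events, itself included. If $eqN\le1$, all bad events can be avoided. The algorithm of Moser and Tardos [MT] finds such an outcome with polynomially many resamplings in expectation.

**Proof of Theorem 1.1:** Set
$$\rho_1=\rho(M(D_0)),\qquad D_1=M(D_0)^3\rho_1^2,\qquad \rho_2=\rho(M(D_1)),$$
$$s=4t\rho_2,\qquad \kappa=8s\rho_1.$$
Both $D_0$ and $D_1$ are polynomially bounded in $h$. Thus $\kappa=Lt$, where $L=32\rho_1\rho_2=O(\ln^{16}h)$.

*Preparation.* Color each token red or blue uniformly at random. By Hoeffding's inequality, a given pool has fewer than $\kappa/4$ tokens of some color with probability at most $2e^{-\kappa/8}$. Each pool meets at most $\kappa D_0$ pools. Since $\kappa\ge\max\{200,16\ln D_0\}$, the local lemma gives a coloring in which every pool has at least $\kappa/4$ tokens of each color.

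Apply Lemma 2.5 with $(K,D,a,b)=(\kappa,D_0,0,s)$ and the red tokens designated. We obtain disjoint red covering sets $X_1,\dots,X_s$.

*First pass.* Give each $X_j$ the system of Lemma 2.3. Apply Lemma 2.5 with $(K,D,a,b)=(\kappa,D_0,s,t)$ and the blue tokens designated. We obtain disjoint sets $Y_1,\dots,Y_s,Z_1,\dots,Z_t$.

Put $U_j=X_j\cup Y_j$. Each token lies in at most two of these sets, and each $U_j$ is certified by a tree with light degrees less than $D_1$. The covering sets $Z_i$ are blue and avoid every $Y_j$, so they avoid every $U_j$.

*Second pass.* By Lemma 2.4, each $Z_i$ has an $(s,D_1)$-system that carries only tokens of $\bigcup_jU_j$. Apply Lemma 2.5 with $(K,D,a,b)=(s,D_1,t,0)$. We obtain disjoint sets $Y'_1,\dots,Y'_t\subseteq\bigcup_jU_j$ such that each $V(Z_i\cup Y_i')$ is a CDS. The $t$ token sets $Z_i\cup Y_i'$ are pairwise disjoint, so they give the required packing.

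*Running time.* The constructions use maximum flows, searches over sets of size bounded in terms of $h$, Beck–Fiala rounding, and the Moser–Tardos algorithm. For fixed $h$, they take expected time polynomial in $n$ and $t$.

To handle $t>n$, choose $C$ so that $C\ln^{16}h\ge2L+1$ for all $h\ge3$. Put $q=\lfloor t/n\rfloor$ and $t'=\lceil t/q\rceil\le2n$. Give each light node the capacity $\lfloor\mathrm{cap}(v)/q\rfloor$, and give heavy nodes unlimited capacity. Since $n\le t/q$, every separator now has capacity at least
$$\frac{(h-2)(t-1)+(2L+1)t}{q}-n\ \ge\ (h-2)(t'-1)+Lt'.$$
Find a packing of size $t'$, take $q$ copies of each set, and keep $t$ of the copies. This list respects the original capacities. ∎

## 3 Algorithm for connecting dominating sets in minor-free graphs

In this section we prove Lemma 2.1, and we reduce Lemma 2.5 to a problem whose constraints have bounded size.

**Proof of Lemma 2.1:** Let $B$ be the set of big nodes. There are at least $\Delta|B|$ pairs $(A,v)$ with $A\in\mathcal A$ and $v\in B\cap\Gamma(A)$. Select each member of $\mathcal A$ independently with probability $1/2$. Consider the bipartite minor of $G$ between the selected members, each contracted to a node, and the big nodes outside them. Each pair becomes an edge of this minor with probability at least $1/4$. Hence $\Delta|B|/4\le d(p+|B|)$, which gives $|B|\le8dp/\Delta$.

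At most $|B|$ members meet $B$. Process, one at a time, the other members that have at least $h-1$ big neighbors, while building a graph $F$ on $B$ that starts with no edges. Each such member supplies a path between two of its big neighbors that are not yet adjacent in $F$, and we add the corresponding edge to $F$. Such a pair exists, since otherwise this member and the earlier paths would give a $K_h$ minor.

The graph $F$ is a minor of $G$, so at most $d|B|$ members are processed. The number of exceptional members is at most $(d+1)|B|\le16d^2p/\Delta=D_0p/(2\Delta)$. ∎

We also need a standard division into small regions, in the style of Frederickson [Fr].

**Proposition 3.1.** *Let $H$ be a $K_h$-minor-free graph with $p$ nodes, and let $0<\varepsilon\le1$. There are node sets $R_j$ of size at most $256h^3/\varepsilon^2$ such that every node and every edge of $H$ lies within some $R_j$, and $\sum_j|R_j|\le(1+\varepsilon)p$.*

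**Proof:** By [AST], any $m$ nodes of $H$ can be partitioned into sets $A,S,B$ with no edge between $A$ and $B$, with $|A|,|B|\le2m/3$, and with $|S|\le h^{3/2}\sqrt m$. Starting from $V(H)$, replace each set of size $m>256h^3/\varepsilon^2$ by $A\cup S$ and $B\cup S$. The new sets have size at most $3m/4$ each, and total size at most $m(1+h^{3/2}/\sqrt m)$. Along any branch of the recursion, the factors $1+h^{3/2}/\sqrt m$ have product at most
$$\exp\Bigl(\frac{\varepsilon}{16}\sum_{i\ge0}(3/4)^{i/2}\Bigr)\le e^{\varepsilon/2}\le1+\varepsilon.$$
The bound on the total size follows. ∎

The next lemma finds a bounded number of node sets that are well connected by stars. These sets need not induce connected subgraphs, so the proof divides the graph of their components.

**Lemma 3.2.** *Consider a $(K,D)$-system and a partition of $V$ into at least two classes, each a union of cells. Put $\Delta=2D^2$. There is a set $Q$ of between $2$ and $M(D)$ classes with the following property. For every split of $Q$ into two non-empty sides, at least $K/4$ stars meet both sides and meet at most $\Delta$ classes of the whole partition.*

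**Proof:** Let the *parts* be the components of the subgraphs induced by the classes, and let $p$ be their number. Contracting the parts gives a $K_h$-minor-free graph $H$. Adjacent parts belong to different classes.

Call a star *active* if it meets between $2$ and $\Delta$ parts. Call a part *bad* if fewer than $K$ active stars meet it. By (S2), at most $p/(4D)$ parts are bad. By (S2) with threshold $D$, at least $p/2$ parts are each met by $K$ stars that meet between $2$ and $D$ parts. So there are at least $Kp/(2D)$ active stars.

For a set $Q$ of classes, let $m_S(Q)$ be the number of its classes met by the star $S$, and put
$$f(Q)=\sum_{S\text{ active}}\max\{0,\;m_S(Q)-1\}.$$
Apply Proposition 3.1 to $H$ with $\varepsilon=1/(8D)$. Let $Q_j$ be the set of classes that have a part in $R_j$, so that $|Q_j|\le M(D)$. Every active star meets two adjacent parts, and so
$$\sum_jf(Q_j)\ge\frac{Kp}{2D}.\tag{2}$$

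We claim that $f(Q_j)>K|Q_j|/4$ for some $j$. Call a part *regular* if it is not bad and lies in only one region. Let $a_j$ be the number of classes with a regular part in $R_j$, and let $b_j$ be the number of parts in $R_j$ that are not regular. Then
$$|Q_j|\le a_j+b_j,\qquad \sum_jb_j\le\frac p{4D}+2\varepsilon p=\frac p{2D}.$$

An active star that meets a regular part of $R_j$ also meets an adjacent part. That part lies in $R_j$ and belongs to another class. So each of the $a_j$ classes is met by at least $K$ active stars with $m_S(Q_j)\ge2$. It follows that $f(Q_j)\ge Ka_j/2$.

If the claim fails, then for every $j$ we have
$$f(Q_j)\le\frac K4(a_j+b_j)\le\frac{f(Q_j)}2+\frac{Kb_j}4.$$
This gives $\sum_jf(Q_j)\le\frac K2\sum_jb_j\le Kp/(4D)$, contradicting (2).

Fix $j$ as in the claim, and take a minimal non-empty $Q\subseteq Q_j$ with $f(Q)>K(|Q|-1)/4$. Singletons have $f=0$, so $|Q|\ge2$. For a split of $Q$ into $Q'$ and $Q''$, the number of active stars meeting both sides is $f(Q)-f(Q')-f(Q'')$. By minimality, this exceeds $K/4$. ∎

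Repeated use of Lemma 3.2 leads to the following problem. A hypergraph is *$x$-edge-connected* if every split of its nodes into two non-empty sides is crossed by at least $x$ hyperedges. A *distribution instance* with integer parameters $(s,K',M)$ consists of the following.

- **Items.** Each item has one of $s$ colors and carries at most $M$ tokens. Each token is carried by at most four items of each color.
- **Tasks.** A task of color $i$ is a $K'$-edge-connected hypergraph with at most $M$ nodes, whose hyperedges are labeled by distinct items of color $i$. Each pair of nodes in a hyperedge forms a *link* of the labeling item. The link has a *support* of at most three tokens carried by that item.
- **Watched sets.** Each of these is a set of at most $MK'$ items.

Each item occurs in at most $M$ tasks and in at most $M$ watched sets.

**Lemma 3.3.** *Let $M\ge2$, $\rho=\rho(M)$ and $K'\ge s\rho$. In every distribution instance, we can choose a set of items and disjoint token sets $Y_1,\dots,Y_s$ such that:*

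1. *each token of $Y_i$ is carried by a chosen item of color $i$;*
2. *each task of color $i$ is connected by those links of chosen items whose supports lie in $Y_i$;*
3. *each watched set contains at most $M\rho^2$ chosen items.*

We prove this lemma in Section 4.

**Proof of Lemma 2.5:** We build a distribution instance with parameters $(a+b,K/4,M)$.

Fix a color $i\le a$, and start with the cells of $X_i$ as classes. While there are at least two classes, take a set $Q$ from Lemma 3.2 and create a task with node set $Q$. Each star that meets at most $\Delta=2D^2$ classes, at least two of them in $Q$, gives a hyperedge consisting of the classes of $Q$ that it meets. In each of these classes, mark one node of the star. Then merge $Q$ into a single class.

When a star is first used, it meets at most $\Delta$ classes. Using it as a hyperedge of size $m\ge2$ lowers this number by $m-1$. Hence the star occurs in fewer than $\Delta$ tasks and receives at most $2(\Delta-1)$ marks.

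At the end, trim every star to its center and its marked nodes. A trimmed star has at most $2\Delta\le M$ nodes. The trimmed stars, with the tokens they carry for their remaining nodes, are the items of color $i$.

A link between two classes stands for the walk from one marked node, through the center, to the other marked node. Its support consists of the tokens that the star carries for the nodes of this walk. For each light node $v$, we watch the set of items of color $i$ that contain $v$. By (S1), this set has size at most $DK\le MK/4$.

For each of the other $b$ colors, create one item per designated token, carrying that token. For each pool, create a task with two nodes and one hyperedge per designated token of the pool, supported by that token. Each such item occurs in at most $D_0\le M$ tasks.

Apply Lemma 3.3. The last $b$ token sets meet every pool, and we take them as $Z_1,\dots,Z_b$. For $i\le a$, add to $\Phi_{X_i}$ the walks of all links of chosen items of color $i$ whose supports lie in $Y_i$. By induction over the merges, each class lies within one component of the resulting graph. So this graph is connected.

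The added walks stay inside $V(X_i\cup Y_i)$. Every node outside this set therefore still has degree one, with its neighbor in $V(X_i)$. Each light node has degree at most $D_0+1+M\cdot M\rho^2<M^3\rho^2$. Any spanning tree of the graph has the required properties. ∎

## 4 Algorithm for distributing the tokens

In this section we prove Lemma 3.3. We discard items until few of them compete for any token, and then we settle the remaining conflicts at random. Put $\ell=\lceil\log_2M\rceil$ and $\lambda=1000\ell$, so that $\rho=\lambda^8$. We have
$$\log_2(36M^5\lambda^9)\le96+14\ell\le\lambda.\tag{3}$$

We begin with two standard facts.

**Proposition 4.1.** *An $x$-edge-connected hypergraph with at most $M$ nodes, where $x$ is an integer, has an $x$-edge-connected spanning subhypergraph with at most $Mx$ hyperedges.*

**Proof:** Repeat the following $x$ times: extract at most $M-1$ hyperedges that have the same components as the hyperedges not yet extracted. For any cut, either each extracted set crosses it or all hyperedges crossing it are extracted. ∎

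**Proposition 4.2.** *Consider a multigraph with at most $M$ nodes in which each edge has a support of at most $r$ elements. Suppose that each cut contains at least $m$ edges with pairwise disjoint supports. Keep the elements independently, each with probability at least $q$. Then the edges whose supports are kept form a connected graph, except with probability at most $M^2\exp(-m(q/\ell)^r)$.*

**Proof:** The kept set stochastically contains the union of $\ell$ independent samples of rate $q/\ell$. Reveal these samples in turn. While there are several components, a given component gains no outgoing edge from the next sample with probability at most $\exp(-m(q/\ell)^r)$. If no such failure occurs, each round at least halves the number of components, and $\ell$ rounds suffice. A union bound over at most $M\ell\le M^2$ possible failures completes the proof. ∎

We organize the items into *groups*. For each token, the items that carry it form a group, of size at most $4s\le4K'/\rho$. Each watched set is split into at most $M\rho$ groups, of size at most $\lceil K'/\rho\rceil\le4K'/\rho$. Every item lies in at most $2M$ groups.

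Call a set of items *$(x,y)$-good* if it keeps every task $x$-edge-connected and has at most $y$ items in every group. The set of all items is $(K',4K'/\rho)$-good.

The next proof bounds the probability of a small cut by halving the sample. The same device appears as the thinning step of Christoph, Hunter and Sudakov [CHS].

**Lemma 4.3.** *Let $x,x',y'$ be positive integers, and let $y\le x$. Suppose that*
$$4\ell x'\le x,\qquad y'\ge24\ell x'y/x,\qquad \log_2(9M^4x)\le y'\le x'.$$
*Then every $(x,y)$-good set has an $(x',y')$-good subset.*

**Proof:** By Proposition 4.1, we may assume that each task has at most $Mx$ hyperedges. Keep each item independently with probability $q=4\ell x'/x$. Since $y'\ge6qy$, the Chernoff bound shows that a group keeps more than $y'$ items with probability at most $2^{-y'}$.

Suppose that a sampled task has a cut with fewer than $x'$ hyperedges. A further sample of rate $1/2$ then disconnects the task with probability at least $2^{-x'}$. On the other hand, apply Proposition 4.2 to the links of the task, with each link supported by its item alone. It shows that sampling at rate $q/2$ disconnects the task with probability at most $M^2e^{-2x'}$. So the task fails to be $x'$-edge-connected with probability at most
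$$2^{x'}M^2e^{-2x'}\le M^22^{-y'}.$$

Each bad event depends on at most $Mx$ items, and each item affects at most $3M$ events. Since $e\cdot M^22^{-y'}\cdot3M^2x\le1$, the local lemma applies. ∎

**Proof of Lemma 3.3:** We first remove the dependence on $K'$. The Beck–Fiala theorem [BF] applies to a set system in which each element lies in at most $\beta$ sets. For any $q\in[0,1]$, it gives a subset that contains between $q|S|-\beta$ and $q|S|+\beta$ elements of every set $S$.

Take as sets the groups and, for each cut of each task, the items crossing that cut. Each item lies in at most $\beta=M2^{M+1}$ sets. If $K'>2\rho\beta$, apply the theorem with $q=2\rho\beta/K'$ to get a $(\rho\beta,9\beta)$-good set. Otherwise keep all items. In either case we have an $(x,9x/\lambda^8)$-good set, for an integer $x$ with $\lambda^8\le x\le2\lambda^8\beta$.

If $x>M\lambda^9$, apply Lemma 4.3 with $(x',y')=(M\lambda^8,M\lambda)$. Its hypotheses hold because $216\ell\le\lambda$ and, by (3), $\log_2(9M^4x)\le\lambda+M\le M\lambda$.

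Whether or not this step was needed, we now have an $(x,x/\lambda^7)$-good set for an integer $x$ with $\lambda^8\le x\le M\lambda^9$. By (3), Lemma 4.3 applies with $(x',y')=(\lambda^7,\lambda)$. The resulting $(\lambda^7,\lambda)$-good set is our set of chosen items. Each watched set contains at most $M\rho\lambda\le M\rho^2$ of them.

It remains to distribute the tokens. By Proposition 4.1, we may restrict each task to at most $M\lambda^7$ chosen hyperedges. Each token that is carried by a chosen item picks one such item, uniformly and independently, and takes its color. Let $Y_i$ be the set of tokens that take color $i$.

Consider a task of color $i$. Each token in the support of one of its links lies in $Y_i$ with probability at least $1/\lambda$. Given a cut, select one crossing link from each of $\lambda^7$ crossing hyperedges. Each selected support meets at most nine others, so at least $\lambda^7/10$ of them are pairwise disjoint. By Proposition 4.2, the task is left disconnected with probability at most
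$$M^2\exp\Bigl(-\frac{\lambda^7}{10\lambda^3\ell^3}\Bigr)\le M^2e^{-\lambda}.$$

This event depends on at most $M^2\lambda^7$ tokens, and each token affects at most $M\lambda$ tasks. By (3), we have $eM^5\lambda^8e^{-\lambda}\le1$. The local lemma gives an outcome in which every task is connected. ∎

This completes the proof of Theorem 1.1.

## 5 Upper bounds and excluded topological minors

In this section we prove Theorems 1.2 and 1.3. Both examples turn the hyperedges of a known hypergraph into node separators.

**Proof of Theorem 1.2(a):** Take a clique $B$ on $h-1$ nodes, and put $j=\lfloor h/2\rfloor$. For each $j$-subset of $B$, add a node whose neighborhood is that subset. Give every node capacity $c$. The graph has treewidth $h-2$, so it has no $K_h$ minor.

Every $j$-subset of $B$ is a separator, and every separator contains such a subset. Hence $k=cj$, and every CDS contains at least $h-j$ nodes of $B$. A fractional packing therefore has size at most
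$$\frac{c(h-1)}{h-j}=\frac{k(h-1)}{\lfloor h^2/4\rfloor}\le\frac{4k}{h+1}.\qquad\blacksquare$$

**Proof of Theorems 1.2(b) and 1.3(b):** We use the tree hypergraph of Pach, Tardos and Tóth [PTT]. Its nodes are the non-empty strings of length at most $m$ over $\{1,\dots,m\}$. For a string $\sigma$ with $0\le|\sigma|<m$, the hyperedge $e_\sigma$ consists of the $m$ one-letter extensions of $\sigma$. For $|\sigma|=m$, it consists of the $m$ non-empty prefixes of $\sigma$.

A set that meets every hyperedge contains all non-empty prefixes of some string of length $m$, as we see by extending one letter at a time. Thus it contains a whole hyperedge, and no two such sets are disjoint.

Let $G_m$ be the incidence graph of this hypergraph, together with an apex adjacent to all strings. In $G_m$, or in any subdivision of it, give capacity $1$ to the strings and capacity $m$ to all other nodes. Every hyperedge is a separator, so there is no integral packing of size two.

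A set of capacity less than $m$ consists of fewer than $m$ strings. After its deletion, every surviving string reaches the apex, and every hyperedge node reaches a surviving string. Every subdividing node reaches the apex or a hyperedge node. Hence $k=m$. A family as in Theorem 1.3(b) contains a subdivision of every $G_m$, which proves that statement.

The graph $G_m$ has a tree decomposition indexed by the strings, including the empty one. The bag of $\sigma$ contains the apex, the non-empty prefixes of $\sigma$, the node $e_\sigma$, and the node $e_\tau$ if $\sigma$ has a parent $\tau$. The width is at most $m+2$. Taking $m=h-4$ proves Theorem 1.2(b). ∎

**Proof of Theorem 1.3(a):** We repeat the argument of Section 2 with $d=20h^2$, with $h-1$ in place of $h-2$, and with $\rho(M)=32M^3$. Three lemmas need new versions.

*Lemma 2.1.* By Mader's theorem [Ma], a graph with more than $20h^2$ edges per node has a $10h^2$-connected subgraph. Any $h$ nodes of this subgraph are the branch nodes of a subdivision of $K_h$. To see this, give each of them $h-1$ private neighbors and delete the $h$ nodes. Then join the private neighbors in the required pairs by disjoint paths, using the theorem of Thomas and Wollan [TW] that $10m$-connected graphs are $m$-linked.

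Hence graphs with no subdivision of $K_h$ have at most $d$ edges per node. The same bound holds for the bipartite graph in the proof of Lemma 2.1. Otherwise that graph would contain a subdivision of $K_h$ with all its branch nodes in $B$. Contracted sets have degree at most two in this subdivision, so it would lift to $G$.

In the second half of that proof, process the members with at least $h$ big neighbors. The graph $G$ contains a subdivision of $F$. So $F$ contains no $K_h$, and it has at most $d|B|$ edges. The lemma follows with $h-1$ in place of $h-2$.

*Lemma 3.2.* Use a single region containing all the parts. The proof is otherwise unchanged, but it gives no bound on $|Q|$. The resulting tasks may have many nodes, although each hyperedge still has at most $\Delta\le M$ nodes.

*Lemma 3.3.* We prove the lemma for such tasks, with $\rho=32M^3$. Define the groups as in Section 4. Replace each hyperedge by a spanning tree of its links, and take the disjoint union of the tasks. This gives a multigraph whose components are $K'$-edge-connected. Let $\mathcal E$ be its edge set, and let $r$ be the rank function of its graphic matroid. Breaking a component into $c\ge2$ pieces requires at least $cK'/2$ edges, so
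$$r(\mathcal E)-r(\mathcal E-F)\le2|F|/K'\qquad\text{for all }F\subseteq\mathcal E.$$

Say that two edges *conflict* if their items lie in a common group. Each item gives at most $M^2$ edges. So each edge conflicts with at most $2M\cdot(4K'/\rho)\cdot M^2=K'/4$ others.

We use the following consequence of the theorem of Aharoni and Berger on a matroid and a simplicial complex [AB] and of Meshulam's connectivity bound for independence complexes [Me]. Suppose that a graph on the ground set $\mathcal E$ of a matroid has maximum degree at most $\delta$, where $\delta>0$. If $r(\mathcal E)-r(\mathcal E-F)\le|F|/(2\delta)$ for all $F\subseteq\mathcal E$, then some basis of the matroid is an independent set of the graph.

With $\delta=K'/4$, we obtain a basis without conflicts. Choose the items of its edges, and let $Y_i$ consist of the tokens carried by the chosen items of color $i$. Each group contains at most one chosen item. So the sets $Y_i$ are disjoint, and each watched set contains at most $M\rho$ chosen items. The basis connects every task.

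With these three replacements, the proofs of Lemma 2.5 and of the existence statement in Theorem 1.1 go through as written. The quantities $D_0$, $\rho_1$, $D_1$ and $\rho_2$ are polynomially bounded in $h$. The separator capacity required is therefore $(h-1)(t-1)+32\rho_1\rho_2t\le h^{C'}t$. ∎
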